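# Exact Regulation of Uncertain Minimum-Phase Linear Time-Varying Systems by Lipschitz Controllers: A Small-Output Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies exact output regulation of single-input minimum-phase linear time-varying systems with known relative degree and control direction. The plant and exosystem coefficients are known functions of time and of an unknown constant parameter, on which their dependence is, for example, Lipschitz or Hölder. The controllers are finite-dimensional projected differential equations with a Lipschitz constant independent of time. We show that exact regulation is possible if no nonzero limiting output of the ideal-input generator decays backward in time faster than some fixed exponential rate. For neutrally stable exosystems, this condition is also necessary when regulation must persist under perturbations vanishing at any prescribed rate. It holds for all periodic and almost periodic systems in the class, and whenever the generator outputs satisfy a nondegenerate differential relation with bounded coefficients. Finite separability, constant observability rank, and persistent excitation are not required. For relative degree one, an explicit controller achieves exact regulation from a relation with Lipschitz parameter dependence, for which the earlier design gave practical regulation. Continuous parameter dependence alone is shown to be insufficient.

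## 1 Introduction

Output regulation asks for a feedback that drives an error to zero in the presence of signals produced by an exosystem. For time-invariant linear systems, an internal model achieves this despite parameter uncertainty [3]. For linear time-varying (LTV) systems, one uncertain parameter can make the ideal inputs span an infinite-dimensional space, and then no finite-dimensional linear internal model reproduces them [2]. Exact designs have therefore assumed an immersion with special structure [4–6] or used infinite-dimensional controllers [7].

The closest work is that of Zha and Zhang [1], whose adaptive controller is built from a nonmonic differential relation for the ideal input. Their system-level result [1, Theorem 5.1] gives exact regulation under two hypotheses. The coefficients must be *finitely separable*, that is, finite sums of products of a function of time and a function of the parameter. In addition, a matrix of output derivatives must have constant rank and uniformly positive nonzero singular values. Without separability, even for analytic parameter dependence, they obtain practical regulation [1, Corollary 5.1].

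The question of how far exact regulation extends depends on the class of controllers. Signum terms [8] or unbounded gains [9] can enforce asymptotic tracking without an internal model, and the general nonlinear regulator of [10] is only continuous. Smooth finite-dimensional regulators, in contrast, cannot be exact under unstructured perturbations [11]. As in [1], we use a Lipschitz vector field with projection onto a convex set.

The main contributions are listed below. All of them concern the minimum-phase class of Assumption 1.

1. For any relative degree, we achieve exact regulation when the parameter dependence is regular (Assumption 2) and the ideal-input generator has *no small outputs* (Theorem 3.1). These hypotheses follow from those of [1, Theorem 5.1]. They also cover every periodic or almost periodic family with regular parameter dependence, including families that admit no differential relation.
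2. For neutrally stable exosystems with regular parameter dependence, the absence of small outputs is necessary and sufficient for exact regulation that tolerates perturbations with any prescribed vanishing bound (Theorem 4.1).
3. For relative degree one, a nonmonic relation of order $m$ with Lipschitz dependence on $p$ parameters yields an explicit exact regulator of order $m+p+2$ (Theorem 5.1). Example 4 shows that continuity cannot replace the Lipschitz hypothesis.

Several ingredients have earlier origins. The error coordinates and the filter of Section 5 come from [1]. Error-driven search through a parameter set goes back to [12–14], and space-filling curves are classical in global optimization [15]. Filtered information matrices and covariance resetting are standard [16, 17], and a recent Riccati observer with algebraic readout works under interval excitation [18]. Our filter has to work when the observable subspace has unknown dimension and no uniform Gramian bound is available. Limiting equations are used as in [19], and the word "small" is borrowed from delay equations [20].

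## 2 Preliminaries

### 2.1 Problem Formulation

Consider, for $t\ge t_0\ge0$,
$$
\begin{aligned}
\dot w&=S(t,\mu)w+d_w,\\
\dot x&=A(t,\mu)x+B(t,\mu)u+P(t,\mu)w+d_x,\\
e&=C(t,\mu)x+Q(t,\mu)w,
\end{aligned}\tag{1}
$$
where $x\in\mathbb R^n$, $u,e\in\mathbb R$, and the unknown constant $\mu$ lies in a known compact set $\mathcal P\subset\mathbb R^{n_\mu}$. The perturbation is $d=\operatorname{col}(d_w,d_x)$. As in [1], the coefficients and the time derivatives used below are continuous in $t$ and uniformly bounded.

We write $\Phi_A$ for the transition matrix of $A$ and abbreviate "uniformly exponentially stable" to UES. The letter $M$ without a subscript denotes a constant that may change from line to line. The vectors $\mathbf e_i$ form the standard basis, and $J$ is the $r\times r$ matrix with ones on the superdiagonal. For a symmetric matrix, $\lambda_j$ is the $j$th largest eigenvalue and $(\cdot)_+$ is the positive part.

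**Assumption 1 (Standing conditions of [1]).** The following hold uniformly in $\mu$.

(i) A Lyapunov transformation $\operatorname{col}(\xi,z_p)=\mathcal T(t,\mu)x$ brings the unperturbed plant to the form
$$
\begin{aligned}
\dot\xi_i&=\xi_{i+1}+P_iw\quad(i<r),& \dot\xi_r&=\alpha\xi+\gamma z_p+bu+P_rw,\\
\dot z_p&=A_\eta z_p+\beta\xi_1+P_zw,& e&=\xi_1+Qw,
\end{aligned}
$$
with known relative degree $r\ge1$.

(ii) $\|\Phi_S(t,s)\|\le M_S$ for $t\ge s\ge0$.

(iii) $\|\Phi_{A_\eta}(t,s)\|\le M_\eta e^{-\lambda_\eta(t-s)}$ for $t\ge s\ge0$, with $\lambda_\eta>0$.

(iv) The sign $\sigma_b$ of $b$ is known and constant, and $0<b_{\min}\le|b|\le M_b$.

The exosystem is *neutrally stable* if (ii) holds for all $t,s\ge0$, as is assumed in [2].

An *envelope* is a positive nonincreasing function $\sigma$ with $\sigma(t)\to0$. Fix $M_w>0$. A pair $(w,d)$ satisfying the first equation of (1) is *admissible* for $\sigma$ if $|w|\le M_w$, $d$ is measurable and locally bounded, and $|d(t)|\le\sigma(t)$ for all large $t$. The case $d=0$ is the problem of [1].

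**Definition 2.1 (Lipschitz controller).** A Lipschitz controller has the form
$$
\dot\zeta=\operatorname{Proj}_Z\bigl(\zeta,f(t,\zeta,e)\bigr),\qquad u=h(t,\zeta,e),\tag{2}
$$
with $\zeta(t_0)$ in a specified nonempty subset of a closed convex set $Z\subset\mathbb R^{n_c}$. Here $\operatorname{Proj}_Z(\zeta,\cdot)$ projects onto the tangent cone of $Z$ at $\zeta$. The maps $f,h$ are continuous, and globally Lipschitz in $(\zeta,e)$ with a constant $M_c$ independent of $t$.

The controller *achieves exact regulation for $\sigma$* if, for every $\mu$, $t_0$, $x(t_0)$, and admissible $(w,d)$, the states and the input are bounded and $e(t)\to0$.

An absolutely continuous $Z$-valued function solves (2) if and only if $\langle\dot\zeta-f,\zeta'-\zeta\rangle\ge0$ for all $\zeta'\in Z$, almost everywhere. The closed loop thus has unique global solutions [21], and the difference of two solutions satisfies
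$$
\tfrac{d}{dt}|\tilde\zeta|\le M_c(|\tilde\zeta|+|\tilde e|).\tag{3}
$$
The variational inequality is preserved when $\zeta$ and $f$ converge locally uniformly, since $|\dot\zeta|\le|f|$ and the derivatives then converge weakly.

### 2.2 Ideal-Input Generators and Small Outputs

Following [1], put $X_1=-Q$, $X_{i+1}=\dot X_i+X_iS-P_i$, $X=\operatorname{col}(X_1,\dots,X_r)$, and
$$
D_g=P_z-\beta Q,\qquad r_g=\dot X_r+X_rS-\alpha X-P_r.
$$
Let $\Theta=[0,1]^p$ with $p\ge1$, and let $\vartheta:\mathcal P\to\Theta$ be a known continuous map. A known coefficient $Y$ is *regular* if it is bounded and
$$
\|Y(t,\mu)-Y(t',\mu')\|\le M\bigl(|t-t'|+|\vartheta(\mu)-\vartheta(\mu')|\bigr).
$$
Such a coefficient is a Lipschitz function of $(t,\vartheta(\mu))$. We extend it entrywise to a bounded Lipschitz function $Y(t,\theta)$ on $[0,\infty)\times\Theta$, and write $\theta^\star=\vartheta(\mu)$.

**Assumption 2 (Regular parameter dependence).** For some $\vartheta$, the coefficients $S,A_\eta,\alpha,\beta,\gamma,b,D_g,r_g$ are regular.

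**Remark 2.1.** Assumption 2 holds under the affine parametric uncertainty of [1, Section 5.1], with $\vartheta$ the rescaled vector of parameter functions. It also holds when these coefficients are Lipschitz or Hölder in $\mu$, uniformly in $t$. The Hölder case follows from Assouad's theorem [22], by which $(\mathbb R^{n_\mu},|\cdot|^\kappa)$ has a bi-Lipschitz embedding into a Euclidean space for $0<\kappa<1$.

We use two generators $(F,H)$ with state $\chi\in\mathbb R^{n_g}$. The *causal generator* of [1] is
$$
\chi=\operatorname{col}(w,z_g),\qquad F=\begin{bmatrix}S&0\\D_g&A_\eta\end{bmatrix},\qquad H=b^{-1}\begin{bmatrix}r_g&-\gamma\end{bmatrix},
$$
where $\dot z_g=A_\eta z_g+D_gw$ and $z_g(t_0)=0$. For a neutrally stable exosystem, the *steady-state generator* is
$$
\chi=w,\quad F=S,\quad H=b^{-1}(r_g-\gamma\Pi),\quad \Pi(t)=\int_0^t\Phi_{A_\eta}(t,s)D_g(s)\Phi_S(s,t)\,ds,
$$
and in this case we set $z_g=\Pi w$.

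Both pairs are regular under Assumption 2. Indeed, $\Pi$ is bounded and solves $\dot\Pi=A_\eta\Pi-\Pi S+D_g$. Its difference at two parameter values solves an equation of the same form with forcing $O(|\vartheta(\mu)-\vartheta(\mu')|)$.

With $E=\xi-Xw$ and $z=z_p-z_g$, substitution gives
$$
\begin{aligned}
\dot\chi&=F\chi+d_\chi,\qquad u^\star=H\chi,\\
\dot z&=A_\eta z+\beta e+d_z,\\
\dot E&=JE+\mathbf e_r\bigl[\alpha E+\gamma z+b(u-u^\star)\bigr]+d_E,\qquad e=E_1.
\end{aligned}\tag{4}
$$
There are known constants with $|\chi|\le M_\chi$, $\|H\|M_\chi\le M_u$, and $|(d_\chi,d_z,d_E)|\le M_d|d|$. For the steady-state generator,
$$
\operatorname{col}(d_E,d_z)=\mathcal Td_x-\operatorname{col}(X,\Pi)d_w.\tag{5}
$$

A *limiting pair* $(\bar F,\bar H)$ at $\mu$ is a locally uniform limit on $\mathbb R$ of $(F(t_i+\cdot,\mu),H(t_i+\cdot,\mu))$ with $t_i\to\infty$. A *limiting output* is a function $\bar H\chi$ with $\dot\chi=\bar F\chi$.

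**Definition 2.2 (No small outputs).** A generator has no small outputs if there is $L>0$ such that, for every $\mu\in\mathcal P$, every limiting output that is $O(e^{Lt})$ as $t\to-\infty$ vanishes identically.

The property persists when $L$ is increased. It allows unobservable states, whose number may depend on the parameter and on the limiting pair.

### 2.3 Stabilization

We use the following standard fact.

**(HG)** Let $\dot y_1=A_{11}y_1+A_{12}y_2$ and $\dot y_2=A_{21}y_1+(A_{22}+kA_0)y_2$. Suppose that the $A_{ij}$ are bounded, $A_{11}$ is UES, and $A_0$ is a constant Hurwitz matrix or a scalar function with $A_0\le-b_{\min}$. Then the system is UES for large $k$, with a threshold and constants that depend only on these data through their bounds.

It follows by adding quadratic Lyapunov functions of the two subsystems.

Choose a row $c=(c_1,\dots,c_{r-1},1)$ with $s^{r-1}+c_{r-1}s^{r-2}+\dots+c_1$ Hurwitz, and a column $o$ with $J-o\mathbf e_1^T$ Hurwitz. Use the high-gain observer [23]
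$$
\dot{\hat E}=J\hat E+\operatorname{col}(k_oo_1,\dots,k_o^ro_r)(e-\hat E_1),\qquad u=-k\sigma_b\,c\hat E+u_{\rm im}.\tag{6}
$$
Apply (HG) first to the state feedback $-k\sigma_bcE$, with $y_2=cE$. With $k$ fixed, apply it again with $y_2=(k_o^{r-i}(E_i-\hat E_i))_i$; the couplings are bounded independently of $k_o\ge1$. This gives fixed gains for which the $(z,E,\hat E)$ system is UES, uniformly in $\mu$, with inputs $u_{\rm im}-u^\star$, $d_z$, and $d_E$.

Consequently there is $R$, independent of $\sigma$, such that $|u_{\rm im}|\le M_u$ implies
$$
|(E,\chi)|,\ |z|,\ |\hat E|,\ |u|\le R\quad\text{for all large }t.\tag{7}
$$

## 3 Internal Models and Robust Regulation

Section 3.1 constructs a filter that recovers the observable part of a state. Section 3.2 gives the parameter search and combines the two into a regulator.

### 3.1 Riccati Filtering and Readout

Let $\mathcal A(t)\in\mathbb R^{N\times N}$ and $\mathcal C(t)\in\mathbb R^{1\times N}$ be continuous, with $\|\mathcal A\|\le a$ and $\|\mathcal C\|^2\le a$. For $\Lambda\ge8a$, set
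$$
\mathcal R(W)=-\mathcal A^TW-W\mathcal A+\Lambda(W-W^2)+\mathcal C^T\mathcal C.
$$
Let $\mathcal W=\{W=W^T:0\preceq W\preceq2I\}$, with the Frobenius inner product, and let $M_r=(6\Lambda+8)\sqrt N$. For $j=1,\dots,N-1$, use two matrices and one phase:
$$
\begin{aligned}
\dot W_j^\pm&=\operatorname{Proj}_{\mathcal W}\bigl(W_j^\pm,\ \mathcal R(W_j^\pm)-M_r(\pm2\sin\phi_j-1)_+I\bigr),\\
\dot\phi_j&=\sin^2\phi_j+(\cos\phi_j)_+\bigl(\lambda_j(W_j^-)-\tfrac12\bigr)_++(-\cos\phi_j)_+\bigl(\lambda_j(W_j^+)-\tfrac12\bigr)_+.
\end{aligned}\tag{8}
$$
Each phase is implemented by the unit vector $(\cos\phi_j,\sin\phi_j)$, which is a state in the closed unit disc initialized on the circle.

The term $\Lambda W$ amplifies weak measurements instead of forgetting them. The resets remove errors that have been amplified for too long. One matrix of the $j$th pair is reset only after the other has acquired $j$ large eigenvalues.

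Partition
$$
W_j^++W_j^-=\begin{bmatrix}G_j&g_j\\g_j^T&*\end{bmatrix},\qquad g_j\in\mathbb R^{N-1},
$$
and put $c_0=1/(2+2R^2)$. The readout is $\hat y_1$, where $\hat y_N=0$ and
$$
\hat y_j=\hat y_{j+1}-\bigl[c_0I+(G_j-c_0I)_+\bigr]^{-1}(G_j\hat y_{j+1}+g_j),\qquad j=N-1,\dots,1.\tag{9}
$$
It is a Lipschitz function of the matrices, because the positive part is Lipschitz and the inverted matrix is at least $c_0I$.

**Lemma 3.1 (Reconstruction without a known rank).** On $(-\infty,0]$, let $\mathcal K$ be the space of solutions of $\dot{\mathsf x}=\mathcal A\mathsf x$ with $\mathcal C\mathsf x\equiv0$, and let $\mathcal K(t)$ be the space of their values at $t$. Suppose that $\mathcal C\not\equiv0$ and that

(i) $\mathcal K$ contains a solution $\operatorname{col}(y(t),1)$ with $|y|\le R$;

(ii) every solution with $\int_{-\infty}^t|\mathcal C\mathsf x|\,ds=O(e^{\Lambda t/2})$ belongs to $\mathcal K$.

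Then every solution of (8) on $(-\infty,0]$ satisfies $\operatorname{col}(\hat y_1(t)-y(t),0)\in\mathcal K(t)$ for all $t\le0$.

*Proof.* See Appendix A.1. ∎

**Remark 3.1.** The pairs whose index exceeds the codimension of $\mathcal K$ may hold wrong information indefinitely. The order of the steps in (9) ensures that the pairs of lower index correct its observable effect.

### 3.2 Robust Regulation Without Persistent Excitation

#### 3.2.1 Parameter Search

There is a surjection $[0,1]\to\Theta$ that is Hölder with exponent $1/p$ [24]. Traversing it forward and backward gives a periodic surjection $\Gamma:\mathbb R\to\Theta$ with
$$
|\Gamma(\omega)-\Gamma(\omega')|^p\le M_\Gamma|\omega-\omega'|.
$$
Let $\varepsilon(t)=(1+t)^{-1/2}$. Let $\kappa_0:[0,\infty)\to[0,1]$ be Lipschitz, nondecreasing, and positive on $(0,\infty)$. The search law is
$$
\begin{aligned}
\dot{\hat\theta}&=\int_\omega^{\omega+\varepsilon}\bigl(\Gamma(\tau)-\hat\theta\bigr)\,d\tau,&
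\dot\omega&=\frac{\varepsilon\rho}{4M_\Gamma},\\
\dot\rho&=-\varepsilon\rho+(\kappa-\rho)_+,&
\kappa&=\bigl(\kappa_0(|e|)-(2M_\Gamma+1)\varepsilon\bigr)_+,
\end{aligned}\tag{10}
$$
with $\hat\theta(t_0)\in\Theta$, $\rho(t_0)\in[0,1]$, and $\omega(t_0)\in\mathbb R$. These sets are invariant, and $|\dot{\hat\theta}|\le\sqrt p\,\varepsilon$. The right-hand side is globally Lipschitz, uniformly in $t$, because $\Gamma$ is bounded and appears only under an integral.

**Lemma 3.2 (Convergence of the search).** Suppose that, on some interval $[t_1,\infty)$, the signal $e$ is uniformly continuous and
$$
\kappa_0(|e(t)|)\le|\hat\theta(t)-\theta^\star|^p+\varepsilon(t)\tag{11}
$$
for a fixed $\theta^\star\in\Theta$. Then $\omega$ and $\hat\theta$ converge, and $e(t)\to0$.

*Proof.* Put $V=|\hat\theta-\theta^\star|^p-2M_\Gamma\varepsilon$, so that (11) gives $\kappa\le V_+$. Let $U_1=\max\{V(t_1),\rho(t_1)\}$. By periodicity, there is $\omega^\star$ with $\Gamma(\omega^\star)=\theta^\star$ such that $D=\omega^\star-\omega$ satisfies $2M_\Gamma D(t_1)>U_1$. Define $U$ by
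$$
\dot U=\varepsilon(M_\Gamma D-U),\qquad U(t_1)=U_1,
$$
and consider the maximal interval on which $D>0$. There $U\ge0$.

Convexity of $|\cdot-\theta^\star|^p$ and Jensen's inequality give, almost everywhere,
$$
\tfrac d{dt}|\hat\theta-\theta^\star|^p\le\varepsilon\bigl(M_\Gamma(D+\varepsilon)-|\hat\theta-\theta^\star|^p\bigr).
$$
Since $-\dot\varepsilon\le\varepsilon^2/2$, we get $\dot V\le\varepsilon(M_\Gamma D-V)$. Hence $V\le U$ and $\kappa\le U$. Whenever $\rho>U$, we have $\dot\rho=-\varepsilon\rho<\dot U$, so $\rho\le U$ as well. Therefore
$$
\tfrac d{dt}(2M_\Gamma D-U)=-\tfrac12\varepsilon\rho-\varepsilon M_\Gamma D+\varepsilon U\ge-\tfrac12\varepsilon(2M_\Gamma D-U).
$$
It follows that $D$ cannot reach zero in finite time.

The nondecreasing function $\omega$ thus converges, and $\int\varepsilon\rho<\infty$. The equation for $\rho$ shows that $(\kappa-\rho)_+$ is integrable and that $\rho$ converges. The limit is zero because $\int\varepsilon=\infty$. Barbalat's lemma gives $(\kappa-\rho)_+\to0$, so $\kappa\to0$ and $e\to0$. Finally, the first equation of (10) gives $\hat\theta\to\Gamma(\lim\omega)$. ∎

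#### 3.2.2 Controller Design and Exact Regulation

In this subsection, all coefficients in the controller are evaluated at $(t,\hat\theta)$, and $\operatorname{sat}_R$ denotes saturation to $[-R,R]$. Let $\mathcal B$ be the closed ball of radius $1+M_\eta R\sup\|\beta\|/\lambda_\eta$, and set
$$
\dot{\hat z}=\operatorname{Proj}_{\mathcal B}\bigl(\hat z,\ A_\eta\hat z+\beta\operatorname{sat}_Re\bigr).\tag{12}
$$
With $N=r+n_g+1$, drive (8) by
$$
\mathcal A=\begin{bmatrix}J+\mathbf e_r\alpha&-\mathbf e_rbH&\mathbf e_r(\gamma\hat z+b\operatorname{sat}_Ru)\\0&F&0\\0&0&0\end{bmatrix},\qquad
\mathcal C=\begin{bmatrix}\mathbf e_1^T&0&-\operatorname{sat}_Re\end{bmatrix}.\tag{13}
$$
These matrices have a known bound $a$ in the sense of Section 3.1. Take $L>a$ as in Definition 2.2, and put $\Lambda=2^{r+2}(L+a)$. Let $\hat\chi$ consist of the last $n_g$ entries of $\hat y_1$, and use in (6) the signal
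$$
u_{\rm im}=\operatorname{sat}_{M_u}(H\hat\chi).\tag{14}
$$
Equations (6), (8)–(10), and (12)–(14) define a Lipschitz controller. There is no algebraic loop, since $u$ depends only on time and controller states.

**Theorem 3.1 (Exact regulation).** Suppose Assumptions 1 and 2 hold. Suppose that the causal generator has no small outputs, or that the exosystem is neutrally stable and the steady-state generator has no small outputs. Then, for every envelope $\sigma$, there is a function $\kappa_0$ for which the above controller achieves exact regulation for $\sigma$. Moreover, $u-u^\star\to0$ and $\hat\theta$ converges. The order is
$$
n+p+2+(N-1)(N^2+N+2),
$$
and the Lipschitz constant can be chosen independently of $\sigma$.

*Proof.* A compactness argument based on Lemma 3.1 shows that $e$ is small at late times whenever $\hat\theta$ is close to $\theta^\star$. This yields (11), and Lemma 3.2 applies. Appendix A.2 gives the details. ∎

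**Remark 3.2.** The limit of $\hat\theta$ need not be $\theta^\star$. One envelope, such as $1/\log(2+t)$, covers all polynomially decaying perturbations. The function $\kappa_0$ is obtained by compactness, and no convergence rate is claimed. Since the search is exhaustive, its transient can be very long.

## 4 Necessity and Verification of the Small-Output Condition

**Theorem 4.1 (Solvability criterion).** Suppose Assumptions 1 and 2 hold and the exosystem is neutrally stable. The following are equivalent.

(a) The steady-state generator has no small outputs.

(b) For every envelope, some Lipschitz controller achieves exact regulation of the whole family.

(c) There is $M_c$ such that, for every envelope and every $\mu\in\mathcal P$, some Lipschitz controller with constant $M_c$ achieves exact regulation of the system with that parameter. The controller and its order may depend on $\mu$.

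*Proof.* Theorem 3.1 shows that (a) implies (b) and (c). If (a) fails, Appendix A.3 constructs one envelope with the following property: for each $M_c$, some member of the family is not regulated by any controller with constant $M_c$. This excludes (b) and (c). ∎

**Remark 4.1.** By (c), knowing the parameter does not enlarge the class of solvable families, as long as the gain is uniformly bounded. The converse uses both neutral stability and the perturbations. Example 3 shows that it fails if only $d=0$ is considered.

**Proposition 4.1 (Sufficient conditions).** Under Assumptions 1 and 2, a generator has no small outputs in each of the following cases.

(i) For every $\mu$, the pair $(F,H)$ is periodic or Bohr almost periodic in $t$.

(ii) Every output $v=H\chi$ of $\dot\chi=F\chi$ satisfies $\sum_{j=0}^ma_j(t,\mu)v^{(j)}=0$, where $m\ge1$ is fixed, the $a_j$ are uniformly bounded, and $a_m\ge a_{\min}>0$. The $a_j$ need not be known.

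(iii) The generator is the steady-state generator, and each of its unperturbed outputs satisfies
$$
\dot\eta=F_1\eta+G_1v,\qquad v=H_1\eta+\Delta,\qquad\Delta\in L^2,
$$
where $F_1,G_1,H_1$ are bounded and $F_1$ is UES, with constants common to all outputs and parameters.

*Proof.* (i) Take $L>a_F:=\sup\|F\|$. A limiting pair is again almost periodic, so it is the limit of its own shifts along some sequence $t_i\to-\infty$. Let $\mathcal V$ be the space of its solutions with output $O(e^{Lt})$, and let $\mathcal V_0\subset\mathcal V$ consist of those with zero output. Since $\mathcal V$ is finite-dimensional,
$$
|\bar H\chi(t)|\le Me^{Lt}|\chi(0)|\qquad(t\le0,\ \chi\in\mathcal V).
$$
Choose a basis of $\mathcal V$ that is orthonormal at time $t_i$. Its elements satisfy $|\chi(0)|\le e^{-a_Ft_i}$. For fixed $t$ and large $i$, their outputs at $t_i+t$ are therefore at most $Me^{Lt}e^{(L-a_F)t_i}$, which tends to zero. A subsequence of the shifted bases converges to $\dim\mathcal V$ independent elements of $\mathcal V_0$. Hence $\mathcal V=\mathcal V_0$.

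(ii) The vector $V=\operatorname{col}(v,\dots,v^{(m-1)})$ satisfies $|\dot V|\le L_0|V|$ with a common $L_0$. We also have $|V(s)|\le M\max_{[s-1,s]}|v|$. Otherwise, normalization and the Arzelà–Ascoli theorem would give a nonzero vector of successive derivatives of the zero function. Thus
$$
|v(t)|\le Me^{L_0(t-s)}\max_{[s-1,s]}|v|\qquad(t\ge s).
$$
This inequality passes to limiting outputs. Letting $s\to-\infty$ proves the claim for $L>L_0$.

(iii) Along a subsequence of the defining sequence $t_i$, the matrices $\Phi_S(t_i,0)$ converge to an invertible matrix. A limiting output $\bar v$ is therefore a limit of shifts of one output $v$. The corresponding $\eta$ is bounded, and the shifts of $\Delta$ tend to zero in $L^2_{\rm loc}$. A limit $\bar\eta$ of the shifts of $\eta$ thus satisfies
$$
|\bar v|\le M|\bar\eta|,\qquad|\dot{\bar\eta}|\le L_0|\bar\eta|,\qquad|\bar\eta(t)|\le M\int_{-\infty}^te^{-\lambda(t-s)}|\bar v(s)|\,ds,
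$$
with common constants and $\lambda>0$. If $\bar v=O(e^{Lt})$ with $L>L_0$, the third inequality gives $\bar\eta=O(e^{Lt})$. The second then gives $\bar\eta\equiv0$, and the first gives $\bar v\equiv0$. ∎

**Corollary 4.1 (Almost periodic systems).** Suppose Assumptions 1 and 2 hold, and the coefficients listed in Assumption 2 are periodic or Bohr almost periodic in $t$. Then, for every envelope, a Lipschitz controller achieves exact regulation.

*Proof.* Apply Proposition 4.1(i) to the causal generator and use Theorem 3.1. ∎

**Remark 4.2 (Comparison with [1]).** The rank condition of [1, Lemma 4.1] yields a relation as in (ii) for the causal generator. Together with Remark 2.1, this shows that Theorem 3.1 applies to every system of [1, Theorem 5.1]. Corollary 4.1 needs neither the time analyticity nor the constant observable dimension assumed in [1, Proposition 4.2]. Condition (iii) is the realization hypothesis of [1, Theorem 3.1] with zero persistent residual. That theorem uses the plant only through bounds, whereas our Theorem 3.1 uses the coefficient functions. The next section retains that feature of [1].

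## 5 An Explicit Design for Relative Degree One

Let $r=1$ and $d=0$. As in [1, Definition 3.1], suppose that the ideal input satisfies
$$
\sum_{j=0}^ma_j(t,\mu)u^{\star(j)}=\nu_{\rm tr},\qquad a_m\ge a_{\min}>0,\tag{15}
$$
with known coefficients and exponentially decaying $\nu_{\rm tr}$.

We use [1, Proposition 3.1]. It provides a constant Hurwitz matrix $F_0\in\mathbb R^{m\times m}$, a constant row $C_0$, and a column $G(t,\mu)$ whose entries are constant linear combinations of the $a_j$ and their time derivatives, such that
$$
\dot\eta^\star=F_0\eta^\star+Gu^\star,\qquad C_0\eta^\star=a_mu^\star-\Delta.\tag{16}
$$
Here $\eta^\star$ is bounded and $\Delta$ decays exponentially.

**Theorem 5.1 (Exact regulation from a nonseparable relation).** Suppose Assumption 1 holds with $r=1$, $d=0$, relation (15) holds, and $a_m$ and $G$ are regular. Extend $a_m$ so that $a_m\ge a_{\min}$ on $\Theta$. There are constants $k,M_e$, determined by the bounds on the data, such that
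$$
\dot\eta=F_0\eta+G(t,\hat\theta)u,\qquad u=\frac{C_0\eta}{a_m(t,\hat\theta)}-k\sigma_be,\tag{17}
$$
together with (10) and $\kappa_0(\delta)=\min\{1,(\delta/(2M_e))^p\}$, gives bounded states and input and $e(t)\to0$. This holds for all $\mu$, $x(t_0)$, $\eta(t_0)$, and $|w|\le M_w$. The controller has order $m+p+2$ and is Lipschitz on bounded sets, uniformly in $t$. Assumption 2 is not needed.

*Proof.* Hats denote evaluation at $\hat\theta(t)$. Set $R_f=\hat G/b$ and $q=\eta-\eta^\star-R_fe$. Both $R_f$ and $\dot R_f$ have known bounds, since $|\dot{\hat\theta}|\le\sqrt p$. From (4), (16), and (17),
$$
\begin{aligned}
\dot q&=F_0q-R_f\gamma z+(F_0R_f-\dot R_f-R_f\alpha)e+(\hat G-G)u^\star,\\
\dot e&=(\alpha-k|b|)e+\gamma z+\frac b{\hat a_m}\bigl[C_0(q+R_fe)+(a_m-\hat a_m)u^\star-\Delta\bigr].
\end{aligned}
$$
The $(z,q)$ cascade is UES. By (HG), one gain $k$ makes the $(z,q,e)$ system UES for all $\mu$ and all such $\hat\theta(\cdot)$. Its input is bounded by $M(|\hat\theta-\theta^\star|+|\Delta|)$. Hence the plant state, $\eta$, $u$, and $\dot e$ are bounded.

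For $s\le t$, we have
$$
|\hat\theta(s)-\hat\theta(t)|\le\sqrt p\int_s^t\varepsilon\le2\sqrt p\,(t-s)\varepsilon(t).
$$
Variation of constants therefore gives $|e(t)|\le M_e(|\hat\theta(t)-\theta^\star|+\varepsilon(t))$ for all large $t$, with $M_e$ independent of the trajectory. Thus $\kappa_0(|e|)\le\max\{|\hat\theta-\theta^\star|,\varepsilon\}^p$, which implies (11). Lemma 3.2 completes the proof. ∎

**Remark 5.1.** Under the analyticity hypothesis of [1, Remark 5.3], Cauchy's estimates show that $a_m$ and $G$ are regular with $p=n_\mu$. In that setting, [1] obtains practical regulation from controllers whose order grows with the accuracy. Theorem 5.1 obtains exact regulation from one controller.

## 6 Illustrative Examples

**Example 1 (DC motor).** The motor of [1, Section 6.2] has a constant plant and an oscillator exosystem with instantaneous frequency
$$
2\exp\bigl(\mu(\sin2t+\sin\sqrt2t)/2\bigr),\qquad|\mu|\le\tfrac14.
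$$
It is regulated there with a nonzero error bound. Its coefficients are quasi-periodic, so Corollary 4.1 gives exact regulation. Applied to the third-order relation derived in [1], Theorem 5.1 gives an exact regulator with six states.

**Example 2 (No differential relation).** Let
$$
\dot e=u-\psi(t)w_1,\qquad\dot w_1=\mu w_2,\quad\dot w_2=-\mu w_1,\qquad\mu\in[1,2],
$$
where $\psi\not\equiv0$ is smooth and periodic and vanishes on an interval. The ideal input $u^\star=\psi w_1$ and all its derivatives vanish at a point of each period. By Gronwall's inequality, a relation (15) with bounded coefficients would force $u^\star\to0$, which is false for $w\ne0$. Thus no such relation exists. Corollary 4.1 nevertheless gives exact regulation.

**Example 3 (A small output).** Let $\dot w=d_w$ and $\dot e=u-\psi(t)w+d_x$, where $\psi(t)=\sum_{j\ge1}e^{-(t-j^2)^2}$. The function $e^{-t^2}$ is a limiting output. By Theorem 4.1, there is an envelope for which no Lipschitz controller achieves exact regulation, although the coefficients are analytic and known. For $d=0$, the controller $u=-e+\psi\hat w$, $\dot{\hat w}=-\psi e$ does regulate, since $e^2+(\hat w-w)^2$ has derivative $-2e^2$.

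**Example 4 (Continuous parameter dependence).** By the Hahn–Mazurkiewicz theorem, there is a continuous surjection $\mu\mapsto(c_j(\mu))_{j\ge1}$ from $[0,1]$ onto $[0,1]^{\mathbb N}$. Consider $\dot w=0$ and
$$
\dot e=u-\psi(t,\mu)w,\qquad\psi=3+\sum_{j\ge1}2^{-j}c_j(\mu)\sin jt.
$$
The relation $\psi\dot u^\star-\dot\psi u^\star=0$ has periodic coefficients. They and their time derivatives are continuous in $\mu$, uniformly in $t$, so practical regulation is possible by [1, Remark 5.4]. We show that no Lipschitz controller achieves exact regulation, even with $d=0$.

Suppose one of order $n_c$ does. Fix $w\neq0$ and the initial states, and consider the vectors $c\in[0,1]^{n_c+1}$, with the remaining $c_j$ equal to zero. For some $R_0$, the set of $c$ for which $\sup_t|\zeta(t)|\le R_0$ has positive outer measure. For small $\delta$, it contains a finite $\delta$-separated subset with at least $\delta^{-(n_c+1)}/M$ points.

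Let a tilde denote the difference between two members of this subset, and let $t\to\infty$ through multiples of $2\pi$. Since $\tilde e\to0$, the plant equation and (3) give
$$
\frac{|\tilde c|}M\le\max_{t\le t'\le t+2\pi}\Bigl|\int_t^{t'}\tilde\psi w\,ds\Bigr|\le2\pi\max_{[t,t+2\pi]}|\tilde u|+o(1)\le M|\tilde\zeta(t)|+o(1).
$$
At a sufficiently late time, the controller states are thus $(\delta/M)$-separated in a fixed ball of $\mathbb R^{n_c}$. Such a set has at most $M\delta^{-n_c}$ points, which is a contradiction for small $\delta$.

## 7 Conclusion

For minimum-phase LTV systems with regular parameter dependence, the absence of small outputs is sufficient for exact regulation by a finite-dimensional Lipschitz controller. For neutrally stable exosystems, it is also necessary for exact regulation under perturbations with every prescribed vanishing bound. Finite separability and constant-rank conditions are therefore not needed in this class. Convergence rates, and a converse for exosystems that are bounded only in forward time, remain open.

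## Appendix A. Proofs of the Main Results

### A.1 Proof of Lemma 3.1

Let $\nu=N-\dim\mathcal K$. The hypotheses give $1\le\nu\le N-1$.

**Step 1: one Riccati equation.** Let $W$ be one of the matrices in (8), and let $m_r(t)\ge0$ be its reset coefficient. Denote by $Q_0$ and $Q_2$ its eigenprojectors for the eigenvalues $0$ and $2$. The tangent cone of $\mathcal W$ at $W$ is
$$
\{Y=Y^T:Q_0YQ_0\succeq0,\ Q_2YQ_2\preceq0\}.
$$
We have $Q_2\mathcal R(W)Q_2\preceq(5a-2\Lambda)Q_2\preceq0$ and $Q_0\mathcal R(W)Q_0=Q_0\mathcal C^T\mathcal CQ_0\succeq0$. The projection therefore changes only the $Q_0$ block, and almost everywhere
$$
\dot W=\mathcal R(W)-m_rI+Y,\qquad0\preceq Y\preceq m_rI,\qquad WY=0.\tag{18}
$$
We derive four properties.

*(P1) If $W(s)=0$, then $W(t)$ vanishes on $\mathcal K(t)$ for all $t\ge s$.*

For $\mathsf x\in\mathcal K$, equation (18) gives $\frac d{dt}\mathsf x^TW\mathsf x\le\Lambda\mathsf x^TW\mathsf x$. Hence $\mathsf x^TW\mathsf x=0$ for $t\ge s$, and $W\mathsf x=0$.

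*(P2) If $m_r\ge M_r/2$ on a closed interval of length $1/2$, then $W$ vanishes somewhere in it.*

We have $\|\mathcal R(W)\|_F\le3\Lambda\sqrt N$ and $\operatorname{tr}W\ge\|W\|_F$. While $W\ne0$, equation (18) thus gives $\frac d{dt}\|W\|_F\le3\Lambda\sqrt N-m_r\le-4\sqrt N$. The claim follows from $\|W\|_F\le2\sqrt N$.

*(P3) While $m_r=0$, the inequality $\lambda_j(W)>1/2$ persists.*

Put $U=W-\frac12I$, so that $W-W^2=\frac14I-U^2$. Along $\dot v=(\mathcal A+\frac\Lambda2U)v$,
$$
\tfrac d{dt}v^TUv\ge(\Lambda/4-a)|v|^2\ge0.
$$
This flow carries a subspace on which $U$ is positive definite to another such subspace of the same dimension.

*(P4) If $m_r=0$ on $(-\infty,t_1]$, then $\lambda_\nu(W(t_1))\ge3/4$.*

Solve $\dot v=(\mathcal A+\Lambda W)v$ backward from an arbitrary $v(t_1)$, and set $q=v^TWv\ge0$. Then
$$
\dot q=\Lambda q+\Lambda|Wv|^2+|\mathcal Cv|^2.
$$
Consequently, for $t\le t_1$,
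$$
\int_{-\infty}^te^{\Lambda(t-s)}\bigl(\Lambda|Wv|^2+|\mathcal Cv|^2\bigr)\,ds\le q(t)\le q(t_1)e^{\Lambda(t-t_1)}.\tag{19}
$$
Define
$$
\mathsf x(t)=v(t)-\Lambda\int_{-\infty}^t\Phi_{\mathcal A}(t,s)W(s)v(s)\,ds.
$$
By (19) and the Cauchy–Schwarz inequality, the integral converges and
$$
|\mathsf x(t)-v(t)|^2\le\frac\Lambda{\Lambda-2a}\,q(t)\le\frac43\,q(t).\tag{20}
$$
Differentiation gives $\dot{\mathsf x}=\mathcal A\mathsf x$. Estimates (19) and (20) give $\int_{-\infty}^t|\mathcal C\mathsf x|\,ds=O(e^{\Lambda t/2})$, so $\mathsf x$, continued to time $0$, belongs to $\mathcal K$ by hypothesis (ii). Thus
$$
v^TW(t_1)v\ge\tfrac34\operatorname{dist}(v,\mathcal K(t_1))^2\qquad\text{for every }v,
$$
which proves (P4).

**Step 2: the phases.** Fix $j\le\nu$. The phase satisfies $\sin^2\phi_j\le\dot\phi_j\le5/2$.

Suppose that $\phi_j$ has a finite limit as $t\to-\infty$. That limit is a multiple of $\pi$, so both reset coefficients vanish at all sufficiently early times. By (P4), $\lambda_j(W_j^\pm)\ge3/4$ at those times. Hence $\dot\phi_j\ge\sin^2\phi_j+|\cos\phi_j|/4\ge1/4$, a contradiction. Therefore $\phi_j\to-\infty$ as $t\to-\infty$.

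Each arc on which $\pm\sin\phi_j\ge3/4$ has length greater than $1.4$, so crossing it takes more than half a time unit. By (P2), each of $W_j^\pm$ vanishes at arbitrarily early times. By (P1),
$$
(W_j^++W_j^-)\,\mathcal K(t)=\{0\}\qquad(t\le0).\tag{21}
$$

Next suppose that $\phi_j(t)\in[0,\pi]$ modulo $2\pi$, and consider the current revolution. If $\lambda_j(W_j^-)\le1/2$ throughout the passage from $-\pi/6$ to $0$, then $\dot\phi_j=\sin^2\phi_j$ there, and $0$ cannot be reached in finite time. So $\lambda_j(W_j^-)>1/2$ at some instant of that passage. The matrix $W_j^-$ is not reset while $\phi_j\in[-\pi/6,\pi]$, and (P3) gives $\lambda_j(W_j^-(t))>1/2$. The other half circle is symmetric. Hence
$$
\lambda_j(W_j^++W_j^-)>1/2\qquad(t\le0).\tag{22}
$$

**Step 3: the readout.** Fix $t$. The space $\mathcal K_0=\{v:\operatorname{col}(v,0)\in\mathcal K(t)\}$ has codimension $\nu$ in $\mathbb R^{N-1}$. For $j\le\nu$, equation (21) gives $G_j\mathcal K_0=\{0\}$, $g_j=-G_jy$, and
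$$
W_j^++W_j^-=[\,I\ \ {-y}\,]^TG_j[\,I\ \ {-y}\,].
$$
Together with (22), this implies $\lambda_j(G_j)\ge1/(2+2|y|^2)\ge c_0$. Recursion (9) becomes
$$
\hat y_j-y=\Psi_j(\hat y_{j+1}-y),\qquad\Psi_j=I-\bigl[c_0I+(G_j-c_0I)_+\bigr]^{-1}G_j.
$$
The matrix $G_\nu$ has $\nu$ eigenvalues of size at least $c_0$ and vanishes on $\mathcal K_0$. Thus $\Psi_\nu$ is the orthogonal projector onto $\mathcal K_0$, and $\hat y_\nu-y\in\mathcal K_0$ whatever the value of $\hat y_{\nu+1}$. For $j<\nu$, the map $\Psi_j$ is the identity on $\mathcal K_0$. Hence $\hat y_1-y\in\mathcal K_0$. ∎

### A.2 Proof of Theorem 3.1

**Step 1: segments.** A *segment ending at $t$* is a solution on $[t/2,t]$ of (4), (6), (8), (9), and (12)–(14), for some $\mu\in\mathcal P$, with the following properties:

- the bounds in (7) hold throughout, $|\chi|\le M_\chi$, and $|(d_\chi,d_z,d_E)|\le M_d\sigma$;
- $\hat\theta$ is any absolutely continuous $\Theta$-valued function with $|\dot{\hat\theta}|\le\sqrt p\,\varepsilon$.

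This definition does not involve $\kappa_0$. For $\delta>0$, let
$$
\mathfrak m(\delta)=\inf\bigl\{|\hat\theta(t)-\vartheta(\mu)|^p+\varepsilon(t)\bigr\},
$$
where the infimum is over all $t>0$ and all segments ending at $t$ with $|e(t)|\ge\delta$. The infimum of the empty set is $\infty$. Steps 2–4 prove that $\mathfrak m(\delta)>0$.

**Step 2: a limiting solution.** Suppose $\mathfrak m(\delta)=0$. There are then segments with $t_i\to\infty$, $\mu_i\to\mu$, $\hat\theta_i(t_i)\to\vartheta(\mu)$, and $|e_i(t_i)|\ge\delta$. Shift their endpoints to zero. The shifted estimates converge locally uniformly to $\vartheta(\mu)$.

All shifted coefficients and states are uniformly bounded and equi-Lipschitz on compact intervals, the phases being represented by unit vectors. Pass to a locally uniformly convergent subsequence. By regularity, the coefficients evaluated at $\hat\theta_i$, at $\mu_i$, and at $\mu$ have the same limits.

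We obtain a bounded solution on $(-\infty,0]$ of the limiting equations, with zero perturbations and $|e(0)|\ge\delta$. We keep the same symbols for it. The pair $(F,H)$ is now a limiting pair at $\mu$, and the exponential bounds for $A_\eta$ and for the stabilized system are inherited.

The projection in (12) subtracts a nonnegative scalar multiple of $\hat z$. Such scalar damping preserves the exponential bound for $A_\eta$. Variation of constants from $-\infty$ gives $|\hat z|\le M_\eta R\sup\|\beta\|/\lambda_\eta$, so the projection is inactive. The difference $\hat z-z$ is then a bounded solution of a UES system on $(-\infty,0]$, and $\hat z=z$.

The saturations in (12) and (13) are also inactive. Thus $\operatorname{col}(E,\chi,1)\in\mathcal K$, which is hypothesis (i) of Lemma 3.1.

**Step 3: hypothesis (ii).** Let $\mathsf x$ be a solution of $\dot{\mathsf x}=\mathcal A\mathsf x$ with $\int_{-\infty}^t|\mathcal C\mathsf x|\,ds=O(e^{\Lambda t/2})$. Its last entry is constant. Subtracting a multiple of $\operatorname{col}(E,\chi,1)$, we may assume that $\mathsf x=\operatorname{col}(\tilde E,\tilde\chi,0)$. Then
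$$
\dot{\tilde\chi}=F\tilde\chi,\qquad\dot{\tilde E}=J\tilde E+\mathbf e_r(\alpha\tilde E-bH\tilde\chi),\qquad\mathcal C\mathsf x=\tilde E_1.
$$
Put $f(t)=\int_{-\infty}^t\tilde E_1\,ds$, so that $f=O(e^{\Lambda t/2})$. We have $f^{(j)}=\tilde E_j$ for $1\le j\le r$, and $f^{(r+1)}=\alpha\tilde E-bH\tilde\chi$. Since $\mathsf x=O(e^{-at})$ and the coefficients are Lipschitz, the derivatives $f'',\dots,f^{(r+2)}$ are $O(e^{-at})$, the last one almost everywhere.

If $g=O(e^{\ell t})$ with $\ell\ge0$ and $g''=O(e^{-at})$, a backward difference quotient with step $e^{(\ell+a)t/2}$ gives $g'=O(e^{(\ell-a)t/2})$. Applying this successively yields
$$
f^{(j)}=O(e^{\ell_jt}),\qquad\ell_j=2^{-j}(\Lambda/2+a)-a\ge L,\qquad j\le r+1.
$$
Hence $\tilde E$ and $H\tilde\chi$ are $O(e^{Lt})$. Since the generator has no small outputs, $H\tilde\chi\equiv0$. Then $|\dot{\tilde E}|\le a|\tilde E|$, and $L>a$ forces $\tilde E\equiv0$.

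This verifies hypothesis (ii). It also shows that $H\tilde\chi\equiv0$ for every element of $\mathcal K$ whose last entry is zero.

**Step 4: contradiction.** Lemma 3.1 now gives $H\hat\chi=H\chi=u^\star$. Since $|u^\star|\le M_u$, we have $u_{\rm im}=u^\star$. Thus $(z,E,\hat E)$ is a bounded solution on $(-\infty,0]$ of an unforced UES system. It vanishes, contradicting $|e(0)|\ge\delta$.

**Step 5: the closed loop.** The function $\mathfrak m$ is positive and nondecreasing. Define
$$
\kappa_0(\delta)=\int_0^{\min\{\delta,1\}}\min\{\mathfrak m(s),1\}\,ds.
$$
It is $1$-Lipschitz, nondecreasing, and positive on $(0,\infty)$, and $\kappa_0\le\mathfrak m$. It is the only part of the controller that depends on $\sigma$.

Consider any closed-loop solution with admissible $(w,d)$. Since $|u_{\rm im}|\le M_u$, the signals $z,E,\hat E,u$ are bounded and (7) holds. For all large $t$, its restriction to $[t/2,t]$ is a segment, so (11) holds. Moreover, $\dot e$ is eventually bounded. Lemma 3.2 shows that $e\to0$ and that $\omega$ and $\hat\theta$ converge. The other controller states lie in compact sets, and $x=\mathcal T^{-1}\operatorname{col}(E+Xw,\ z+z_g)$ is bounded.

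Finally, $u$ and $u^\star$ are Lipschitz for large $t$. Every limit of time shifts of the solution has $e\equiv0$, hence $E\equiv0$ and $z\equiv0$, and hence $u\equiv u^\star$ by (4). Therefore $u-u^\star\to0$. ∎

### A.3 Completion of the Proof of Theorem 4.1

Suppose (a) fails. For each integer $l\ge1$, there are $\mu_l$ and a nonzero limiting output $v_l=\bar H\bar w_l$ with $|v_l(t)|\le M_le^{lt}$ for $t\le0$. After a time shift and a scaling, we may assume that $v_l(0)\ne0$ and $|\bar w_l(0)|\le M_w/M_S$.

**Step 1: pulses and the envelope.** List the pairs of integers $(l,T)$ with $1\le l\le T$ in order of nondecreasing $T$. For each pair, choose a time $t_{l,T}$ from the sequence defining the $l$th limiting pair, and put
$$
w_{l,T}(t)=\Phi_S(t,t_{l,T};\mu_l)\bar w_l(0),\qquad I_{l,T}=[t_{l,T}-2T,\ t_{l,T}+2T].
$$
Take each time so large that $I_{l,T}\subset[0,\infty)$ lies to the right of all earlier intervals and
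$$
|(Hw_{l,T})(t_{l,T}+t)-v_l(t)|\le e^{-2lT}\qquad(|t|\le2T).\tag{23}
$$
Let $\varphi$ be the trapezoidal function supported on $I_{l,T}$ that equals one on its middle half. The *pulse* $(l,T)$ is
$$
w=\varphi w_{l,T},\qquad d_w=\dot\varphi w_{l,T},\qquad d_x=\mathcal T^{-1}\operatorname{col}(X,\Pi)d_w.
$$
Neutral stability gives $|w|\le M_w$ and $|d|\le M/T$, with $M$ independent of $(l,T)$. Each value of $T$ occurs only finitely often, so one envelope $\sigma$ dominates all pulses. By (5), $d_z=d_E=0$. By (23), with time measured from $t_{l,T}$,
$$
|u^\star(t)|\le(M_l+1)e^{lt}\qquad(-2T\le t\le0).\tag{24}
$$

**Step 2: a pulse cannot be rejected.** Fix $M_c$. Compare two closed-loop solutions that have the same state at the left end of $I_{l,T}$, one with the pulse and one with $w=0$ and $d=0$. Tildes denote differences. By (3) and (4), there is $L_c$, depending only on $M_c$ and the bounds for the family, such that
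$$
\begin{aligned}
\tfrac d{dt}|(\tilde z,\tilde E,\tilde\zeta)|&\le L_c|(\tilde z,\tilde E,\tilde\zeta)|+M_b|u^\star|,\\
\tfrac d{dt}|(\tilde z,\tilde\zeta)|&\le L_c\bigl(|(\tilde z,\tilde\zeta)|+|\tilde e|\bigr).
\end{aligned}\tag{25}
$$
Fix $l>L_c$, the parameter $\mu_l$, and any controller with constant $M_c$. We claim that there is $\delta>0$ such that
$$
\max_{I_{l,T}}|\tilde e|\ge2\delta
$$
for all large $T$ and all common starting states.

Otherwise $\max_{I_{l,T}}|\tilde e|\to0$ along a sequence $T\to\infty$. The first inequality of (25), together with (24), gives $|(\tilde z,\tilde E,\tilde\zeta)(t)|\le Me^{lt}$ on $[-2T,0]$, with $M$ independent of $T$. For $1\le\tau\le2T$, the second inequality then gives
$$
\max_{[-1,0]}|(\tilde z,\tilde\zeta)|\le e^{L_c\tau}\Bigl(Me^{-l\tau}+\max_{I_{l,T}}|\tilde e|\Bigr).
$$
Let $T\to\infty$ and then $\tau\to\infty$. It follows that $\tilde z$, $\tilde\zeta$, and hence $\tilde u$ tend to zero uniformly on $[-1,0]$.

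On that interval, the functions $\tilde E$ are equi-Lipschitz, $\tilde E_1\to0$, and $\dot{\tilde E}_j=\tilde E_{j+1}$ for $j<r$. Therefore $\tilde E\to0$ uniformly. Integrating the equation for $\tilde E_r$ gives $\int_t^0bu^\star\,ds\to0$ for each $t\in[-1,0]$. This is impossible for small $t<0$, because $u^\star\to v_l$ uniformly, $v_l(0)\ne0$, and $b$ has constant sign with $|b|\ge b_{\min}$. The claim follows.

**Step 3: a trajectory that is not regulated.** Start from any allowed initial state with $w(t_0)=0$. On the intervals $I_{l,T}$, for the fixed $l$ and successive large $T$, either apply the pulse or omit it. By Step 2, one of the two choices gives $\max_{I_{l,T}}|e|\ge\delta$, and we make that choice. Elsewhere set $w=0$ and $d=0$. The resulting pair $(w,d)$ is admissible for $\sigma$, and $\limsup_{t\to\infty}|e(t)|\ge\delta$. ∎
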